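# Size Lower Bounds for Formulations of Robust Surgery Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal, Richard, Berg, and Huang formulate the two-stage robust surgery scheduling problem (*2SRSSP*) by dualizing a longest path problem, and strengthen the result with exponentially many Lovász inequalities. We study how far these two ingredients can be compressed when there are $n$ surgeries, $m$ rooms, and a budget of uncertainty $\tau$. The Lovász inequalities have an extended formulation with $O(mn\tau)$ inequalities. We prove that every valid linear system implying them has $\Omega(mn\tau/\log\tau)$ inequalities, for every instance with distinct positive deviations, $2\le m\le n/2$, and $24\le\tau\le n$. If also $m\ge3$ and $\tau\le n/2$, some instances need $\Omega(mn\min\{m,\tau\}/\log\tau)$ inequalities just to reproduce the relaxation in the original variables. Finally, if $m\ge\tau^{\epsilon}$ for a fixed $\epsilon>0$, every data-independent longest path formulation with arc lengths affine in the room loads and sorted deviations has $\Omega(m\tau^2)$ arcs. This matches the known graph.

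## 1 Introduction

Robust operating room (OR) planning assigns surgeries to rooms so that overtime stays low when some surgeries run long. Bansal et al. (2025) obtained exact monolithic mixed integer linear programming (MILP) formulations for this problem. The tightest of their three base formulations, `zF+L`, has two parts. A graph with $\Theta(m\tau^2)$ arcs distributes the budget of uncertainty among the ORs. An exponential family of Lovász inequalities, generated lazily, bounds the delay that each share of the budget can cause in each OR.

In this paper we ask whether either part can be made much smaller. The Lovász inequalities of one OR involve only $n+\tau$ variables, so one might hope to describe them with a nearly linear number of constraints. We show that about $n\tau$ are needed, whatever auxiliary variables are used. We also show that the graph has optimal size among longest path formulations when $m$ is not too small.

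### 1.1 Problem statement

Write $[p]=\{1,\dots,p\}$, $N=[n]$, and $M=[m]$. Surgery $i\in N$ has nominal duration $d_i^l\ge0$ and deviation $d_i^\circ\ge0$. At most $\tau\le n$ surgeries deviate, and each OR has capacity $U$. Binary variables $x_j$ open ORs, and binary variables $y_{i,j}$ assign surgeries.

Let $\mathcal F$ be the polytope defined by $\sum_j y_{i,j}=1$, $0\le y_{i,j}\le x_j\le1$, and the symmetry-breaking constraints (1e)–(1g) of Bansal et al. (2025). We only use that the latter hold whenever $x_j=y_{j,j}=1$ for all $j\in M$.

For $S\subseteq N$, let $\mu_k[S]$ be the sum of the $\min\{k,|S|\}$ largest deviations in $S$. We identify sets with their indicator vectors. Define the room loads $a_j=\sum_i d_i^l y_{i,j}-Ux_j$, set $z_{j,0}=0$, and let

$$
\Phi(\mathbf a,\mathbf z)=\max\Big\{\sum_{j\in M}(a_j+z_{j,k_j})^+ \;\Big|\; \mathbf k\in\mathbb Z_+^m,\ \sum_{j\in M}k_j\le\tau\Big\}. \tag{1}
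$$

The worst-case overtime of a binary point $(\mathbf x,\mathbf y)\in\mathcal F$ is $\Phi(\mathbf a,\mathbf z)$ with $z_{j,k}=\mu_k[\mathbf y_j]$. *2SRSSP* minimizes a weighted sum of this overtime and the number of open ORs.

The *Lovász extension* of $\mu_k$ is

$$
\mu_k^L[\mathbf v]=\int_0^1\mu_k\big[\{i: v_i\ge\theta\}\big]\,d\theta,\qquad \mathbf v\in[0,1]^n. \tag{2}
$$

Since $\mu_k$ is submodular (Bansal et al. 2025, Proposition 6), $\mu_k^L$ is its convex envelope over $[0,1]^n$ (Lovász 1983). Formulation `zF+L` imposes $\beta\ge\Phi(\mathbf a,\mathbf z)$ through the dual of a longest path problem, together with the *Lovász inequalities*

$$
z_{j,k}\ge\mu_k^L[\mathbf y_j]\qquad\forall j\in M,\ \forall k\in[\tau]. \tag{3}
$$

As $\Phi$ is nondecreasing in $\mathbf z$, the linear programming (LP) relaxation of `zF+L` projects onto

$$
\mathcal R=\Big\{(\mathbf x,\mathbf y,\beta)\;\Big|\;(\mathbf x,\mathbf y)\in\mathcal F,\ \beta\ge\Phi\big(\mathbf a,(\mu_k^L[\mathbf y_j])_{j,k}\big)\Big\}.
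$$

An *extended formulation* of a polyhedron is a linear system that projects onto it. We count only inequalities. Equations and auxiliary variables are free, and coefficients are arbitrary real numbers.

### 1.2 Literature review

*2SRSSP* is due to Denton et al. (2010), whose compact reformulation is not exact (Ardestani-Jaafari and Delage 2021). Neyshabouri and Berg (2017) solve an extension of it by column and constraint generation. Goldberg et al. (2025) study a variant with a continuous budget and prove its separation problem NP-hard. The closest work is Bansal et al. (2025). We know of no earlier size lower bound for either part of their formulation beyond those given by dimension.

Their weaker formulation `zF` uses $z_{j,k}\ge\sum_{i\in S}d_i^\circ y_{i,j}$ for $|S|=k$ in place of (3). The sorting network technique of Goemans (2015) describes these inequalities with $O(n\log n)$ constraints per OR. Our results rule out a similar compression of (3).

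Our upper bound combines two known ideas. Dynamic programs yield flow formulations (Martin et al. 1990), and epigraphs of submodular functions can be convexified one at a time (see Kılınç-Karzan et al. 2022).

Our lower bounds for (3) use the rectangle covering method of Yannakakis (1991). This method gives exponential bounds for NP-hard problems (Fiorini et al. 2015), whereas we need a sharp polynomial bound for an easy one. The inequalities we test generalize the star, or mixing, inequalities (Atamtürk et al. 2000, Günlük and Pochet 2001). Our probability distribution borrows the binary tree noise used for private counting (Dwork et al. 2010, Chan et al. 2011).

Our bound for graphs builds on the path-splicing argument of Fiorini and Pashkovich (2015). An added difficulty here is that the graph need only be correct on sorted inputs.

### 1.3 Contributions

We obtain three main results.

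1. Inequalities (3) have an extended formulation with $O(mn\tau)$ inequalities. For every instance with distinct positive deviations, $2\le m\le n/2$, and $\tau\ge24$, every valid system that implies (3) has $\Omega(mn\tau/\log\tau)$ inequalities.

2. For $3\le m\le n/2$ and $24\le\tau\le n/2$, there are instances for which every extended formulation of $\mathcal R$ has $\Omega(mn\min\{m,\tau\}/\log\tau)$ inequalities. Thus, when $m=\Omega(\tau)$, dropping the variables $\mathbf z$ saves at most a logarithmic factor in the worst case.

3. Every longest path formulation of $\Phi$ with affine arc lengths has $\Omega(m\tau^2)$ arcs when $m\ge\tau^\epsilon$ for a fixed $\epsilon>0$.

Section 2 gives the upper bound. Sections 3, 4, and 5 prove the three lower bounds, and Section 6 concludes.

## 2 A compact formulation of the Lovász inequalities

We first replace (3) with one flow per OR.

**Proposition 1.** *The system formed by (3) and $0\le\mathbf y\le1$ has an extended formulation with $O(mn\tau)$ inequalities. So does $\mathcal R$.*

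*Proof.* Fix an OR $j$ and order the surgeries by nonincreasing deviation. Create nodes $(p,c)$ for $0\le p\le n$ and $0\le c\le\tau$. Join $(p-1,c)$ to $(p,c)$ by a *skip* arc, and to $(p,\min\{c+1,\tau\})$ by a *take* arc.

Send one unit of flow from $(0,0)$ to the last layer, and let $f_{p,c}$ be the flow on the take arc leaving $(p-1,c)$. Impose

$$
y_{p,j}=\sum_c f_{p,c},\qquad z_{j,k}\ge\sum_p\sum_{c<k}d_p^\circ f_{p,c}.
$$

Paths correspond to sets $S\subseteq N$, and unit flows are convex combinations of paths. The system therefore says that some random set $S$ has mean $\mathbf y_j$ and satisfies $z_{j,k}\ge\mathbb E\,\mu_k[S]$ for all $k$. This implies (3) by convexity. Conversely, if (3) holds, the random level set in (2) has these properties.

To describe $\mathcal R$, add $\mathcal F$ and the $O(m\tau^2)$ dual longest path constraints. □

## 3 A lower bound for the Lovász inequalities

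Given points and linear inequalities that they satisfy, the *slack matrix* records the slack of each point (row) in each inequality (column). A *rectangle* is a submatrix whose entries are all positive.

**Lemma 1** (Yannakakis 1991). *Suppose the projection of a system with $r$ inequalities contains the given points and satisfies the given inequalities. Then $r+1$ rectangles cover all positive entries of the slack matrix.*

*Proof.* Lift each point to a solution of the system. By Farkas' lemma, each column is a nonnegative combination of the $r$ slack vectors of the system and the all-ones vector. The matrix is thus a sum of $r+1$ nonnegative matrices of rank at most one. Their supports are the rectangles. □

Section 3.1 builds a slack matrix for one OR, Section 3.2 bounds its covers, and Section 3.3 combines the ORs.

### 3.1 Window inequalities

Consider a list of surgeries, relabeled $1,\dots,\nu$, with $d_1^\circ>\dots>d_\nu^\circ>0$. Put $\delta_p=d_p^\circ-d_{p+1}^\circ>0$, where $d_{\nu+1}^\circ=0$. For $T\subseteq[\nu]$ and $k\ge1$, let $W_p$ consist of the last $k$ elements of $T\cap[p]$, or all of them if there are fewer. Define

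$$
\omega_{k,T}(\mathbf v)=\sum_{p=1}^{\nu}\delta_p\sum_{i\in W_p}v_i .
$$

For $S\subseteq[\nu]$,

$$
\mu_k[S]-\omega_{k,T}(S)=\sum_{p=1}^{\nu}\delta_p\Big(\min\{k,|S\cap[p]|\}-|S\cap W_p|\Big), \tag{4}
$$

and every summand is nonnegative. Surgeries outside the list can only increase $\mu_k$. Since $\mu_k^L$ is the convex envelope, it follows that $\omega_{k,T}\le\mu_k^L$ on $[0,1]^n$. Hence (3) implies the *window inequality* $z_{j,k}\ge\omega_{k,T}(\mathbf y_j)$.

**Lemma 2.** *Let $S\ne\emptyset$ contain every element of $T$ that is at least $\min S$. Then (4) is zero if and only if the first $\min\{k,|S|\}$ elements of $S$ belong to $T$.*

*Proof.* If one of these elements, say $p$, is not in $T$, then summand $p$ is positive.

Suppose they all belong to $T$. If $|S\cap[p]|\le k$, then $S\cap[p]$ is a final segment of $T\cap[p]$, so it lies in $W_p$. If $|S\cap[p]|>k$, then $T$ has at least $k$ elements between $\min S$ and $p$, so $W_p\subseteq S$ and $|W_p|=k$. In both cases summand $p$ vanishes. □

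Let $\ell=2^{h-1}$ for an integer $h\ge1$, and let $K\subseteq\{2\ell+1,\dots,4\ell\}$. Choose $G$ consecutive *groups* in the list, each made of $6\ell$ consecutive surgeries. A group starts with a *pool* of $4\ell$ surgeries. It continues with $\ell$ pairs, indexed by $[\ell]$, each consisting of an *optional* surgery followed by a *separator*. Define a matrix $H$ as follows.

- A row is a triple $(g,c,X)$ with $g\in[G]$, $c\in[4\ell]$, and $X\subseteq[\ell]$. From group $g$, its set $S$ takes the last $c$ pool surgeries, the optional surgeries indexed by $X$, and all separators. It also takes every surgery listed after group $g$.
- A column is a tuple $(k,Y^1,\dots,Y^G)$ with $k\in K$ and $Y^g\subseteq[\ell]$. Its set $T$ is the whole list, except that each group $g$ keeps only those optional surgeries indexed by $Y^g$.
- The entry is the slack (4).

For $Y\subsetneq X$, put

$$
\rho(X,Y)=p+|X\cap[p-1]|,\qquad\text{where } p=\min(X\setminus Y).
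$$

Then $1\le\rho(X,Y)<2\ell$. For fixed $X$, this quantity is strictly increasing in $p$.

If $Y^g\subseteq X$, Lemma 2 applies. Optional surgeries of later groups have rank greater than $4\ell$ in $S$, because a full pool precedes them. If $Y^g\neq X$, the first element of $S\setminus T$ has rank $c+\rho(X,Y^g)$ in $S$. Therefore

$$
\text{if } Y^g\subseteq X,\text{ the entry is positive}\iff Y^g\ne X\ \text{ and }\ c+\rho(X,Y^g)\le k. \tag{5}
$$

This is the only property of $H$ that we use, and it does not depend on the values of the deviations.

### 3.2 Covering the slack matrix

We need random pairs $Y\subsetneq X$ for which $X$ says little about where the two sets first differ.

Attach independent standard normal variables $\xi_I$ to the dyadic intervals $I$ of $[\ell]$. Each position lies in $h$ such intervals, so $Z_p=\sum_{I\ni p}\xi_I$ has variance $h$. With $t=h^{-1/2}$, define

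$$
Y=\{p: Z_p\ge t/2\},\qquad E=\{p:-t/2\le Z_p<t/2\},\qquad X_p=Y\cup\big(E\cap\{p,\dots,\ell\}\big).
$$

Partition $\{p,\dots,\ell\}$ into at most $h$ dyadic intervals. Let $\mathbf s_p$ equal $t$ on these intervals and $0$ on all others. Then $\|\mathbf s_p\|_2\le1$ and $X_p(\boldsymbol\xi)=Y(\boldsymbol\xi+\mathbf s_p)$. Let $\mathcal E_p$ be the event that $p\in E$ and $\langle\boldsymbol\xi,\mathbf s_p\rangle\le0$.

**Lemma 3.** *We have $\Pr[\mathcal E_p]\ge1/(6h)$ for each $p$. Moreover, for every family $\mathcal X$ of subsets of $[\ell]$ and every map $f:\mathcal X\to[\ell]$,*

$$
\sum_{p=1}^{\ell}\Pr\big[\mathcal E_p,\ X_p\in\mathcal X,\ f(X_p)=p\big]\le2\Pr[Y\in\mathcal X].
$$

*Proof.* The symmetry $\boldsymbol\xi\mapsto-\boldsymbol\xi$ gives $\Pr[\mathcal E_p]=\frac12\Pr\big[|Z_p|/\sqrt h\le1/(2h)\big]$. The standard normal density exceeds $1/3$ on $[-1/2,1/2]$, which proves the first claim.

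On $\mathcal E_p$ we have $\|\boldsymbol\xi+\mathbf s_p\|^2\le\|\boldsymbol\xi\|^2+1$. So the Gaussian density at $\boldsymbol\xi$ is at most $e^{1/2}<2$ times the density at $\boldsymbol\xi+\mathbf s_p$. After translation, summand $p$ is at most $2\Pr[Y\in\mathcal X,\ f(Y)=p]$. Summing over $p$ proves the second claim. □

**Proposition 2.** *Covering the positive entries of $H$ requires at least $G\ell|K|/(48h)$ rectangles.*

*Proof.* Draw an independent copy of $\boldsymbol\xi$ for each group, indicated by a superscript. For every $(g,k,p)\in[G]\times K\times[\ell]$ such that $\mathcal E_p^g$ occurs, place a mark in

$$
\text{row }\big(g,\ k-\rho(X_p^g,Y^g),\ X_p^g\big)\quad\text{and column }(k,Y^1,\dots,Y^G).
$$

By (5), marked entries are positive. By Lemma 3, the expected number of marks is at least $G\ell|K|/(6h)$. It suffices to show that a fixed rectangle $R$ contains fewer than 8 marks in expectation.

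*Step 1: tight pairs.* Let $\mathcal X_g$ be the family of sets $X$ that occur in a row $(g,c,X)$ of $R$, and let $c_g(X)$ be the largest such $c$. Let $k_g(Y)$ be the smallest $k$ among the columns of $R$ with $Y^g=Y$, or $\infty$ if there is none. By (5), every $X\in\mathcal X_g$ satisfies

$$
k_g(X)=\infty,\qquad k_g(Y)-c_g(X)\ge\rho(X,Y)\quad\forall\,Y\subsetneq X. \tag{6}
$$

Call $(X,Y)$ *tight* if $X\in\mathcal X_g$, $Y\subsetneq X$, and equality holds in the second relation. If mark $(g,k,p)$ lies in $R$, then (6) forces the following.

- (i) $\mathcal E^g_p$ occurs, $(X_p^g,Y^g)$ is tight, and $k_g(Y^g)=k$.
- (ii) $k_{g'}(Y^{g'})\le k$ for every $g'\ne g$.

Events (i) and (ii) are independent.

*Step 2: a forbidden configuration.* Fix $g$ and drop the superscript. Suppose that $q<p$ belong to $E$ and that $(X_q,Y)$ and $(X_p,Y)$ are both tight. We claim that every tight pair $(X_p,Y')$ has $\min(X_p\setminus Y')\ge p$.

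Suppose instead that $p'=\min(X_p\setminus Y')<p$. Write $\rho_p=\rho(X_p,Y)$, $\rho_q=\rho(X_q,Y)$, and $\rho'=\rho(X_p,Y')$. Then $\rho'<\rho_p$. Also,

$$
\rho_q=q+|Y\cap[q-1]|<p+|Y\cap[p-1]|=\rho_p .
$$

The three tightness equations give

$$
k_g(Y')-c_g(X_q)=\rho'+\rho_q-\rho_p<\min\{\rho',\rho_q\}.
$$

However, $Y'\subsetneq X_p\subsetneq X_q$ and $\min(X_q\setminus Y')=\min\{p',q\}$. Since $X_q$ and $X_p$ agree below $q$, the value $\rho(X_q,Y')$ is either $\rho'$ or $\rho_q$. This contradicts (6) and proves the claim.

*Step 3: one group.* Split $\sum_p\Pr[\text{(i)}]$ as $u_{g,k}+v_{g,k}$. Here $u_{g,k}$ counts the outcomes in which $p$ is the smallest element of $E$ with $(X_p,Y)$ tight, and $v_{g,k}$ counts the rest. With $\alpha_g=\Pr[Y\in\mathcal X_g]$, we have

$$
u_{g,k}\le\Pr[k_g(Y)=k],\qquad u_{g,k}\le2\alpha_g,\qquad\sum_{k}v_{g,k}\le2\alpha_g. \tag{7}
$$

The first bound holds because each outcome has at most one smallest $p$. The other two follow from Lemma 3, because in both cases $X_p$ determines $p$. For the second bound, $k$ is fixed, and $p$ is the unique solution of $p+|X\cap[p-1]|=k-c_g(X)$ with $X=X_p$. For the third, Step 2 shows that $p$ is the least value of $\min(X\setminus Y')$ over all tight pairs $(X,Y')$ with $X=X_p$.

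*Step 4: all groups.* Put $A=\sum_g\alpha_g$ and $u_k=\sum_g u_{g,k}$. By (6) and (7),

$$
\sigma_k:=\sum_g\Pr[k_g(Y)>k]\ \ge\ A+\sum_{l>k}u_l\ \ge\ \max\Big\{A,\ \frac12\sum_{l\ge k}u_l\Big\}.
$$

Event (ii) has probability $\prod_{g'\ne g}(1-\Pr[k_{g'}(Y)>k])\le e^{1-\sigma_k}$. So the expected number of marks in $R$ is at most

$$
e\sum_k u_k\exp\Big(-\frac12\sum_{l\ge k}u_l\Big)+2Ae^{1-A}\ \le\ e\int_0^\infty e^{-s/2}\,ds+2\ =\ 2e+2\ <\ 8 .
$$

Here the sum is a right-endpoint Riemann sum of a decreasing function. □

### 3.3 Combining the ORs

The next bound applies to every valid system that is at least as strong as (3).

**Proposition 3.** *Consider any instance with distinct positive deviations, $2\le m\le n/2$, and $24\le\tau\le n$. Suppose the projection of a linear system onto $(\mathbf y,\mathbf z)$ satisfies $0\le\mathbf y\le1$ and (3), and contains $(\mathbf y,(\mu_k[\mathbf y_j])_{j,k})$ for every binary $(\mathbf x,\mathbf y)\in\mathcal F$. Then the system has $\Omega(mn\tau/\log\tau)$ inequalities.*

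*Proof.* Let $\ell$ be the power of two with $24\ell\le\tau<48\ell$. Take $K=\{2\ell+1,\dots,4\ell\}$ and $G=\lfloor n/(24\ell)\rfloor$, so that $G\ell\ge n/48$.

Fix an OR $j\ge2$. Among surgeries $m+1,\dots,n$, at least $n/4$ have deviations on the same side of $d_j^\circ$. List them and form the $G$ groups.

*Case 1: their deviations are smaller than $d_j^\circ$.* Use the inequalities $z_{j,k+1}\ge d_j^\circ y_{j,j}+\omega_{k,T}(\mathbf y_j)$. Their right-hand sides are at most $\mu_{k+1}$ on binary vectors, so (3) implies them. For $S$ within the list, $\mu_{k+1}[S\cup\{j\}]=d_j^\circ+\mu_k[S]$.

*Case 2: their deviations are larger than $d_j^\circ$.* Append surgery $j$ to the list and use the window inequalities. Surgery $j$ then belongs to every row set $S$ and every column set $T$.

In both cases, the slacks at the sets $S\cup\{j\}$ form a matrix $H$ as in Section 3.1. All slacks at the set $\{j\}$ are zero, by Lemma 2 in Case 2.

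For each $j\ge2$ and each of its row sets $S$, open all ORs and assign surgery $i$ to OR $i$ for all $i\in M$. Assign $S$ to OR $j$, and everything else to OR 1. These points are feasible, and their slack matrix is block diagonal with $m-1$ blocks. No rectangle meets two blocks. By Lemma 1 and Proposition 2, the system has at least

$$
(m-1)\frac{G\ell|K|}{48h}-1=\Omega\Big(\frac{mn\tau}{\log\tau}\Big)
$$

inequalities. □

## 4 A lower bound for the LP relaxation of `zF+L`

A formulation could have the relaxation $\mathcal R$ without using the variables $\mathbf z$. To cover this possibility, we construct points at which many allocations of the budget are optimal at once. The matrix $H$ then reappears as a slack matrix of a section of $\mathcal R$.

**Proposition 4.** *For $3\le m\le n/2$ and $24\le\tau\le n/2$, there is an instance for which every extended formulation of $\mathcal R$ has $\Omega(mn\min\{m,\tau\}/\log\tau)$ inequalities.*

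*Proof.* Choose $\ell$ as in Proposition 3. Let $\kappa=\min\{2\ell,\lfloor(m-1)/2\rfloor\}$ and $K=\{2\ell+1,\dots,2\ell+\kappa\}$.

Surgeries $1,\dots,m$ have zero deviation. The other $n-m\ge\tau$ surgeries have zero nominal duration and form the list. The list starts with $4\ell$ *padding* surgeries, whose deviations are $D+4\ell,\dots,D+1$ for a large $D$. The remaining deviations are $n-m-4\ell,\dots,1$. Immediately after the padding, form $G=\lfloor(n-m-4\ell)/(6\ell)\rfloor$ groups. Then $G\ell=\Omega(n)$.

*Step 1: equalizing the values of $\mu_k^L$.* For $i\in[4\ell]$, let $B_i$ consist of the last $i$ padding surgeries and everything listed after them. By Lemma 2,

$$
\omega_{k,T}(B_i)=\mu_k[B_i]\quad\text{for every column of }H. \tag{8}
$$

As $D\to\infty$, the matrix $(\mu_k[B_i]/D)_{i,k\in[4\ell]}$ tends to the nonsingular matrix $(\min\{i,k\})$. Fix $D$ so large that $(\mu_k[B_i])$ is nonsingular.

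Set $\gamma_k=\Lambda\sum_i\mu_k[B_i]$, which is nondecreasing in $k$. Let $S$ be empty or a row set of $H$. The system

$$
\mu_k[S]+\sum_i\lambda_i(S)\,\mu_k[B_i]=\gamma_k\qquad\forall k\in[4\ell]
$$

has a unique solution, and $\lambda_i(S)-\Lambda$ does not depend on $\Lambda$. Fix $\Lambda$ so large that all $\lambda_i(S)$ are nonnegative.

For small $\varepsilon>0$, put $\mathbf v^S=\varepsilon\big(\mathbf 1_S+\sum_i\lambda_i(S)\mathbf 1_{B_i}\big)$. The sets $S\subseteq B_1\subseteq\dots\subseteq B_{4\ell}$ are nested. So (2) gives $\mu_k^L[\mathbf v^S]=\varepsilon\gamma_k$ for $k\le4\ell$. Together with (8), this yields, for every column of $H$,

$$
\varepsilon\gamma_k-\omega_{k,T}(\mathbf v^S)=\varepsilon\big(\mu_k[S]-\omega_{k,T}(S)\big). \tag{9}
$$

*Step 2: the ORs.* Fix $x_j=y_{j,j}=1$ for all $j$. Then $a_j=d_j^l-U$ is a constant. By taking $U$ large and choosing $d_j^l$, we may prescribe these constants freely. Let $\eta=1/(2m)$ and use three kinds of ORs.

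- For each $k\in K$, one *selector* OR receives a fixed fraction $\eta$ of each of $\tau-k$ listed surgeries. Choose its $a_j$ so that its term in (1) is $\eta-\varepsilon(\gamma_k-\gamma_{2\ell})$ when it gets at least $\tau-k$ units of budget. All listed deviations are at least 1, so its term is zero when it gets fewer.
- Every other OR $j\ge2$ is a *test* OR, with $a_j=-\varepsilon\gamma_{2\ell}$. There are at least $(m-1)/2$ of them.
- OR 1 receives all remaining fractions. Its $a_1$ is so negative that its term is always zero.

Give each test OR one of the vectors $\mathbf v^S$ on the listed surgeries. For small $\varepsilon$, this defines a point of $\mathcal F$. We claim that $\Phi\le\eta$ at this point.

At most one selector contributes to (1), since $2(\tau-4\ell)>\tau$. If none does, the total is $O(\varepsilon)$, which is below $\eta$ for small $\varepsilon$. If selector $k$ does, at most $k\le4\ell$ units of budget remain. Then at most one test OR gets more than $2\ell$ units, so the test ORs contribute at most $\varepsilon(\gamma_k-\gamma_{2\ell})$. This proves the claim, and the point belongs to $\mathcal R$ with $\beta=\eta$.

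*Step 3: the slack matrix.* Take the section of $\mathcal R$ on which $\beta=\eta$, $x_j=y_{j,j}=1$ for all $j$, and the selectors are as above. This adds only equations to an extended formulation.

Give $\tau-k$ units of budget to selector $k$ and $k$ units to a test OR $j$. This allocation shows that the whole section satisfies $\mu_k^L[\mathbf y_j]\le\varepsilon\gamma_k$. Hence it satisfies $\omega_{k,T}(\mathbf y_j)\le\varepsilon\gamma_k$.

As rows, take the points at which one test OR has $\mathbf v^S$ and all others have $\mathbf v^\emptyset$. By (9), the slack matrix is block diagonal, with one block $\varepsilon H$ per test OR. Lemma 1 and Proposition 2 give $\Omega(mG\ell\kappa/h)$ inequalities, as required. □

## 5 A lower bound for longest path formulations

We now turn to the graph. Write $w_{j,i}=z_{j,i}-z_{j,i-1}$. Let $\mathcal D$ be the cone of all $(\mathbf a,\mathbf z)$ with $w_{j,1}\ge\dots\ge w_{j,\tau}\ge0$ for every $j$. These are exactly the inputs to (1) that arise from binary assignments, over all instances with the given $m$ and $\tau$.

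A *longest path formulation* is an acyclic digraph with a source, a sink, and arc lengths affine in $(\mathbf a,\mathbf z)$, whose longest source–sink path has length $\Phi(\mathbf a,\mathbf z)$ throughout $\mathcal D$. It need not be layered, and coefficients may be fractional or negative. The graph of Bansal et al. (2025) is such a formulation once each arc of length $\max\{0,a_j\}$ is split into two parallel arcs.

Since $\Phi$ is positively homogeneous, we may drop the constant terms of the arc lengths. We then identify the length $\sum_j\big(u_{j,0}a_j+\sum_{i\ge1}u_{j,i}w_{j,i}\big)$ with its coefficient vector $\mathbf u$. Every source–sink path satisfies

$$
u_{j,0}\le1,\qquad\sum_{l=1}^{i}u_{j,l}\le i\,u_{j,0},\qquad\sum_{j\in M}\sum_{l=1}^{i_j}u_{j,l}\le\tau \tag{10}
$$

for all $j\in M$ and $i,i_1,\dots,i_m\in\{0,\dots,\tau\}$. To see this, compare the path length with $\Phi$ at the following inputs, in which all unlisted entries are zero:

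- $a_j=1$;
- $a_j=-i$ and $w_{j,1}=\dots=w_{j,i}=1$;
- $w_{j,l}=1$ for all $j$ and all $l\le i_j$.

Fix $r$ with $3\le r\le\tau$ and $r<m$. An *allocation* is a vector $\mathbf b\in\mathbb Z_+^m$ with sum $\tau$ and exactly $r$ positive entries. Let $\mathbf u^{\mathbf b}$ be the coefficient vector of $\sum_{j:b_j>0}(a_j+z_{j,b_j})$.

This function equals $\Phi$ on a nonempty open subset of $\mathcal D$. Indeed, take $a_j>0$ on the support of $\mathbf b$ and $a_j<-\tau$ elsewhere, with $w_{j,i}>1$ for $i\le b_j$ and $w_{j,i}<1$ otherwise. As there are finitely many paths, some path $P_{\mathbf b}$ has coefficient vector $\mathbf u^{\mathbf b}$. Fix one such path for each $\mathbf b$.

For a node or arc $o$, let $\mathcal B(o)$ be the set of allocations whose path uses $o$. For a node $v$ of $P_{\mathbf b}$, let $\mathbf p^{\mathbf b}(v)$ be the coefficient vector of the subpath from the source to $v$.

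**Lemma 4.** *Let $v$ be a node and let $i\ge1$. Among $\mathbf b\in\mathcal B(v)$, the value $p^{\mathbf b}_{j,i}(v)$ depends only on whether $b_j\ge i$. Define $\lambda_{j,i}(v)$ as its value when $b_j\ge i$ minus its value when $b_j<i$, or as $0$ if only one case occurs. Then:*

*(a) $\sum_j\sum_{i=1}^{b_j}\lambda_{j,i}(v)$ is the same for all $\mathbf b\in\mathcal B(v)$.*

*(b) If $\mathbf b,\mathbf b'\in\mathcal B(v)$ and $b_j>0=b'_j$, then $\lambda_{j,1}(v)=\dots=\lambda_{j,b_j}(v)$.*

*Proof.* Let $\mathbf b,\mathbf b'\in\mathcal B(v)$ and $\Delta=\mathbf p^{\mathbf b}(v)-\mathbf p^{\mathbf b'}(v)$. Exchanging subpaths at $v$ produces paths with vectors $\mathbf u^{\mathbf b}-\Delta$ and $\mathbf u^{\mathbf b'}+\Delta$. So if an inequality of (10) is tight at both $\mathbf u^{\mathbf b}$ and $\mathbf u^{\mathbf b'}$, its linear part vanishes on $\Delta$.

The third family in (10) is tight whenever $i_j\ge\max\{b_j,b_j'\}$ for all $j$. Hence $\sum_j\sum_{i\ge1}\Delta_{j,i}=0$, and $\Delta_{j,i}=0$ for $i>\max\{b_j,b'_j\}$.

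If $b_j,b'_j>0$, the first inequality is tight, and so is the second for $i\le\min\{b_j,b'_j\}$. Hence $\Delta_{j,i}=0$ for these $i$. This proves the first assertion, and (a) follows from $\sum_j\sum_{i\ge1}\Delta_{j,i}=0$.

If $b_j>0=b'_j$, the second inequality is tight for all $i\le b_j$. Hence $\Delta_{j,i}=\Delta_{j,0}$ for $1\le i\le b_j$, which is (b). □

The next proof finds, on each path, an arc that few allocations can share. In the main case this arc reveals an OR, the budget of that OR, and one more linear equation.

**Proposition 5.** *Let $q\ge1$ be an integer such that $r=2q+1\le\tau$ and $(m/r)^q\ge\tau^2$. Then every longest path formulation has at least $m\tau^2/r^5$ arcs. In particular, as $\tau\to\infty$, it has $\Omega(m\tau^2)$ arcs if $m\ge\tau^\epsilon$ for a fixed $\epsilon>0$, and $\Omega(m\tau^2/\log^5\tau)$ arcs if $m\ge8\log_2\tau+6$.*

*Proof.* For an arc $e$ with $\mathcal B(e)\neq\emptyset$, let $C(e)$ be the set of ORs $j$ such that $b_j>0$ for all $\mathbf b\in\mathcal B(e)$. Say that $e$ *pins* $j$ for $\mathbf b\in\mathcal B(e)$ if

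$$
b_j=\min_{\mathbf b'\in\mathcal B(e)}b'_j>0 .
$$

Every pinned OR belongs to $C(e)$. We claim that each path $P_{\mathbf b}$ has an arc $e$, with tail $v$, of one of three types:

1. $|C(e)|>q$.
2. $|C(e)|\le q$, and $e$ pins at least two ORs for $\mathbf b$.
3. $|C(e)|\le q$, $e$ pins an OR for $\mathbf b$, and the support of $\mathbf b$ contains $j_1,j_2\notin C(e)$ with $\lambda_{j_1,1}(v)\ne\lambda_{j_2,1}(v)$.

Suppose that $P_{\mathbf b}$ has no arc of type 1 or 2. At each of its nodes, count the ORs $j$ in the support of $\mathbf b$ with $\lambda_{j,b_j}\ne0$. The count is $0$ at the source. It is $r$ at the sink, because $r<m$ makes all these values equal to 1.

If an arc $e$ of the path does not pin such an OR $j$, some $\mathbf b'\in\mathcal B(e)$ has $b'_j<b_j$. The arc adds the same vector to both subpaths, so $\lambda_{j,b_j}$ is equal at its two ends. The count therefore changes by at most one per arc, and some arc $e$ raises it from $q$ to $q+1$.

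This arc pins an OR $j$. At its tail, $q$ of the other ORs in the support are counted and $q$ are not. At most $q-1$ of these $2q$ ORs lie in $C(e)$. So we can choose a counted $j_1$ and an uncounted $j_2$ outside $C(e)$. By Lemma 4(b), $\lambda_{j_1,1}(v)\ne0=\lambda_{j_2,1}(v)$. The arc has type 3, which proves the claim.

Now draw an allocation $\mathbf b$ uniformly and fix an arc $e$. The support is a uniform $r$-subset of $M$. Given the support, there are $\binom{\tau-1}{r-1}$ allocations. Any $r-3$ specified entries of the support take at most $\binom{\tau-3}{r-3}$ joint values, and

$$
\binom{\tau-3}{r-3}\Big/\binom{\tau-1}{r-1}\le(r/\tau)^2 .
$$

*Type 1.* The support must contain $C(e)$. This has probability at most $(r/m)^{q+1}\le r/(m\tau^2)$.

*Type 2.* Two entries indexed by $C(e)$ must take prescribed positive values. Given the support, $r-3$ further entries determine $\mathbf b$. The probability is at most $\binom q2(r/m)^2(r/\tau)^2$.

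*Type 3.* Some $j\in C(e)$ must take a prescribed positive value. Fix $j$ and the support, and then fix a suitable pair $j_1,j_2$, which depends only on $e$ and the support. The other $r-3$ entries determine $b_{j_1}+b_{j_2}$. By Lemma 4, they also determine $\lambda_{j_1,1}(v)b_{j_1}+\lambda_{j_2,1}(v)b_{j_2}$. Hence they determine $\mathbf b$, and the probability is at most $q(r/m)(r/\tau)^2$.

So $e$ lies on $P_{\mathbf b}$ and has one of the three types with probability at most $r^5/(m\tau^2)$. By the claim, these probabilities sum to at least 1 over all arcs, which proves the bound.

For the two special cases, take $q=\lceil3/\epsilon\rceil$ and $q=\lceil2\log_2\tau\rceil$, respectively. □

## 6 Conclusion

In the parameter ranges stated above, the Lovász inequalities can be compressed to $O(mn\tau)$ constraints, and at most a factor $O(\log\tau)$ further when the deviations are distinct and positive. The graph of Bansal et al. (2025) is optimal up to a constant factor among longest path formulations when $m\ge\tau^\epsilon$. For $m,\tau=\Theta(n)$, the relaxation of `zF+L` has $\Theta(n^2)$ original variables but can require $\Omega(n^3/\log n)$ inequalities. This gives a formal reason to separate the Lovász inequalities rather than write them out.

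These bounds concern formulation size, not solution time. Proposition 4 does not cover relaxations strictly tighter than $\mathcal R$, and Proposition 5 does not cover LPs other than longest path problems. We leave open whether the logarithm in Proposition 3 can be removed for all distinct deviations, and the exact size needed for $\mathcal R$ when $m$ is much smaller than $\tau$.
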